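# Sharp Guarantees for Unsupervised Anomaly Detection with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised anomaly detector can abstain on examples whose predicted label is unstable. Perini and Davis's RejEx does so by thresholding the ExCeeD metric at $1-2e^{-T}$. Their analysis encloses the rejected examples in an interval whose width barely depends on the contamination $\gamma$, and their bound on the rejection rate requires independent scores. We replace this analysis with a sharp one. First, we give a necessary and sufficient condition for rejection, with explicit finite-sample error terms. Second, we show that with $n$ training examples the rejection rate is $2z\sqrt{\gamma(1-\gamma)/n}+O(n^{-3/4}\log n)$ with high probability, where $z$ is the normal quantile of order $1-e^{-T}$. This holds for held-out scores, and also for the $k$-nearest-neighbor detector scored on its own training set, with constants that do not depend on the dimension or the distribution. Third, we prove that for held-out scores no label-free rule that is as stable as RejEx has a smaller worst-case expected rejection rate, at any sample size.

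## 1 Introduction

Anomaly detectors are usually trained without labels, so a user cannot easily tell which alarms to trust. A reject option [4] lets the detector pass doubtful cases to a person. That person's time is limited, so one needs to know beforehand how many cases will be passed on.

Perini and Davis [11] proposed RejEx, a reject option that needs no labels. It abstains when the ExCeeD stability metric [12] is at most $1-2e^{-T}$. Their main result (Theorem 3.1 of [11]) uses Hoeffding's inequality to confine the rejected examples to an interval of training frequencies of half-width roughly $\sqrt{T/(2n)}$. They deduce that, with probability $1-\delta$, the rejection rate is at most roughly

$$\sqrt{2T/n}+\sqrt{2\ln(2/\delta)/n}.\tag{1}$$

Three problems remain. The bound is one-sided and does not shrink when anomalies are rare. Its proof treats the training scores as independent, which they are not when the detector was fitted on the same examples. Finally, it does not say whether another rule could be equally stable while rejecting less.

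We make three contributions. First, we characterize the rejection region in both directions (Theorem 3.1). Its leading half-width is at most $2\sqrt{\gamma(1-\gamma)}$ times Hoeffding's. Second, we determine the rejection rate up to an error of order $n^{-3/4}\log n$, so the second term of (1) disappears at leading order. Our main technical result (Theorem 3.4) proves this for nearest-neighbor scores without sample splitting and without smoothness or dimension assumptions. Third, we prove a matching lower bound over all label-free rules (Theorem 3.7 and Corollary 3.8).

## 2 Preliminaries and notation

**Anomaly Detection.** The training set $D=\{x_1,\dots,x_n\}$ and a test example $X$ are i.i.d. from a distribution $\mu$ on a standard Borel space $\mathcal X$. A detector assigns them scores $s_1,\dots,s_n$ and $s$. We assume that $\gamma\le 1/2$ and that $a=n\gamma\ge2$ is an integer. Put
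$$r=n-a+1,\qquad \sigma=\sqrt{\gamma(1-\gamma)}.$$
The *rank* of the test example is $K=|\{i:s_i\le s\}|$, and its *training frequency* is $\psi_n=K/n$. The detector predicts $1$ (anomaly) if $K\ge r$, and $0$ otherwise.

**ExCeeD's metric.** Let $G(q)=\mathbb P(\mathrm{Bin}(n,q)\le a-1)$. ExCeeD estimates the probability that $s$ is flagged after the threshold is re-estimated by $G(q_K)$, where $q_K=\frac{n+1-K}{n+2}$. The confidence is $\mathscr M_s=|2G(q_K)-1|$.

**Learning to Reject.** RejEx outputs the symbol ® if $\mathscr M_s\le1-2e^{-T}$, and the detector's prediction otherwise. Throughout, $T\ge3$ and $z=\Phi^{-1}(1-e^{-T})$, where $\Phi$ is the standard normal distribution function. Note that $\sqrt2<z\le\sqrt{2T}$.

*Assumptions.* We consider two ways of producing the scores.

- **(H) Held-out scores.** The detector is arbitrary but fitted independently of $D$ and $X$. Given the detector, the scores are i.i.d. with a continuous distribution.
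- **(N) In-sample nearest-neighbor scores.** Let $d:\mathcal X^2\to[0,\infty)$ be symmetric and measurable, and let $1\le k<n$. For a finite set $E$, let $s_E(x)$ be the $k$-th smallest value of $d(x,y)$ over $y\in E\setminus\{x\}$. The scores are $s_i=s_D(x_i)$ and $s=s_D(X)$. We assume only that $d(x,X)$ has a continuous distribution for $\mu$-almost every $x$.

For example, (N) covers the Euclidean distance and every density, in every dimension.

## 3 Methodology

We study the following problem.

***Given:*** An unlabeled sample of size $n$, a contamination $\gamma$, and a tolerance parameter $T$;

***Do:*** Determine which examples RejEx rejects (Sec. 3.1), how often it rejects (Sec. 3.2), and whether any equally stable rule rejects less (Sec. 3.3).

### 3.1 Locating the Rejection Region through an Exact Analysis of ExCeeD

**Theorem 3.1 (Exact analysis of ExCeeD).** *There are real numbers $t_1,t_2$, depending only on $n,\gamma,T$, such that*
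$$\psi_n\in[t_1,t_2]\iff \mathscr M_s\le1-2e^{-T},$$
*and*
$$\left|t_1-\Big(1-\gamma-\frac{z\sigma}{\sqrt n}\Big)\right|\le\frac{z^2+z+2}{n},\qquad \left|t_2-\Big(1-\gamma+\frac{z\sigma}{\sqrt n}\Big)\right|\le\frac{z^2+z+2}{n}.$$
*The rejected ranks form an interval $\{j_1,\dots,j_2\}$ that contains $r$. Their number $m=j_2-j_1+1$ satisfies*
$$2z\sigma\sqrt n-z^2-z-2\;\le\; m\;\le\;2z\sigma\sqrt n+z^2+4.\tag{2}$$

*Proof.* Supplement A.1 obtains this by inverting the binomial inequalities of Zubkov and Serov [21]. ∎

*Remark.* Theorem 3.1 of [11] is stated as the implication from left to right. Its proof and its later use concern the converse, for a wider interval. Here both directions hold for one interval, so the set of ranks cannot be narrowed. For a fixed large $T$ and $n\to\infty$, the ratio of the half-width to Hoeffding's is $z\sigma/\sqrt{T/2}\le2\sqrt{\gamma(1-\gamma)}$. The integers $j_1,j_2,m$ can be computed by bisection before any data are seen.

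### 3.2 Estimating and Bounding the Rejection Rate

**Definition 3.2 (Rejection rate).** The rejection rate of the trained model is $\mathcal R=\mathbb P(j_1\le K\le j_2\mid D)$. Under (H) we also condition on the detector.

Some assumption on the scores is necessary. Suppose $\mu$ has no atoms, and consider a detector that gives its training examples the scores $1,\dots,n$ and every other point the score $r+\frac12$. Then $K=r$ almost surely, so $\mathcal R=1$ for every $n$. Hence (1) fails for general in-sample scores.

Under (H), a classical fact about order statistics [18] turns Theorem 3.1 into a rate.

**Proposition 3.3 (Held-out scores).** *Under (H), $\mathcal R\sim\mathrm{Beta}(m,n+1-m)$, read as $\mathcal R=1$ if $m=n+1$. Let $\delta\in(0,1)$ and $L=\ln(2/\delta)$. With probability at least $1-\delta$,*
$$|n\mathcal R-m|\le\sqrt{2mL}+2L.$$

*Proof.* The case $m=n+1$ is immediate. Otherwise, apply the distribution function of the scores. Then $\mathcal R$ is a sum of $m$ of the $n+1$ spacings of a uniform sample, which gives the Beta law. In particular $\mathbb P(\mathcal R\le u)=\mathbb P(\mathrm{Bin}(n,u)\ge m)$. By Chernoff's inequality, the tail of $\mathcal R$ beyond $u$, on either side of $m/n$, is at most $\exp\big(-\frac{(nu-m)^2}{2\max\{nu,m\}}\big)$. This is at most $e^{-L}$ for $nu=m-\sqrt{2mL}$ and for $nu=m+\sqrt{2mL}+2L$. ∎

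This argument does not apply under (N). The training scores are dependent, and in high dimension one example can be the nearest neighbor of all the others. Adding that example changes every score. Nevertheless, almost the same bound holds.

**Theorem 3.4 (In-sample scores).** *Under (N),*
$$\left|\mathbb E[\mathcal R]-\frac m{n+1}\right|\le\frac k{n+1}.$$
*Moreover, let $\delta\in(0,1)$, $\Lambda=\ln(4n/\delta)$ and $\kappa=5k+2+2\Lambda$. With probability at least $1-\delta$,*
$$|n\mathcal R-m|\le\sqrt{8m\kappa\Lambda}+\kappa(\Lambda+1).\tag{3}$$
*Both statements remain true if $\{j_1,\dots,j_2\}$ is any fixed interval of $m\ge1$ ranks in $\{0,\dots,n\}$.*

*Proof sketch (the full proof is in Supplement A.2).* A point with score at least $u$ may change many scores when it is inserted, but it moves fewer than $k$ of them across the level $u$. For the upper bound, we insert several rejected test points in decreasing order of score. Their ranks at insertion form an almost decreasing sequence in a short interval, and we count such sequences. For the lower bound, we remove several training points whose ranks lie in the interval and which are not neighbors of each other. If $\mathcal R$ were small, they would be independent test points with improbably close scores.

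The error in (3) scales with $\sqrt m$ and not with $\sqrt n$. Since $m$ itself has order $\sqrt n$, this is what identifies the leading term of $\mathcal R$.

**Corollary 3.5 (Sharp rejection rate).** *Fix $\gamma,T,k,\delta$. With probability at least $1-\delta$,*
$$\mathcal R=2z\sqrt{\frac{\gamma(1-\gamma)}{n}}+\begin{cases}O(n^{-3/4})&\text{under (H)},\\ O(n^{-3/4}\log n)&\text{under (N)}.\end{cases}$$
*The constants do not depend on $\mathcal X$, $d$ or $\mu$. The exponent $3/4$ cannot be improved in either case.*

*Proof.* Combine (2) with Proposition 3.3 and Theorem 3.4. For the last claim, $\mathrm{Beta}(m,n+1-m)$ is asymptotically normal with standard deviation of order $\sqrt m/n\asymp n^{-3/4}$. The same law occurs under (N). Take $\mu$ uniform on $[0,1]$, $k=1$, and $d(x,y)=x+y$ for $x\ne y$. Then $K=|\{i:x_i\le X\}|$ whenever this count is at least $2$, and $K=0$ otherwise. For large $n$ we have $j_1\ge2$, so $\mathcal R$ has the Beta law. ∎

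### 3.3 Lower Bounding the Rejection Rate of Any Stable Rule

RejEx aims to avoid predictions that would flip if the threshold were estimated again. We now measure such flips directly. Under (H), let $S_1,\dots,S_n,S,S_1',\dots,S_n'$ be i.i.d. scores with a continuous law $P$. Let $\hat Y'=1$ if at least $r$ of the $S_i'$ are at most $S$, and $\hat Y'=0$ otherwise.

**Definition 3.6 (Rules, flips and cost).** A *rule* $\rho$ is a measurable, possibly randomized, map from $(S_1,\dots,S_n,S)$ to $\{0,1,®\}$. It may use the numerical values of the scores. Its *flip rates* are
$$F_0(\rho,P)=\mathbb P(\rho=0,\hat Y'=1),\qquad F_1(\rho,P)=\mathbb P(\rho=1,\hat Y'=0).$$
For $c_{fn},c_{fp},c_r\ge0$, its *cost* is $C(\rho,P)=c_{fn}F_0+c_{fp}F_1+c_r\,\mathbb P(\rho=®)$.

The rank $K$ is uniform on $\{0,\dots,n\}$. Given the order pattern of $(S_1,\dots,S_n,S)$, with $K=j$, the quantile of $S$ under $P$ has law $\mathrm{Beta}(j+1,n+1-j)$. Thus $\hat Y'=1$ has conditional probability
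$$b_j=\binom{2n+1}{n}^{-1}\sum_{i=r}^n\binom{j+i}{i}\binom{2n-j-i}{n-i}\in(0,1).$$
These Beta laws increase stochastically with $j$, so $b_j$ increases too. Note that the flip rates of RejEx do not depend on $P$.

**Theorem 3.7 (Minimax cost).** *For every $n$ and all costs,*
$$\inf_\rho\sup_P C(\rho,P)=C^*:=\frac1{n+1}\sum_{j=0}^n\min\{c_{fn}b_j,\;c_{fp}(1-b_j),\;c_r\}.$$

*Proof.* Conditioning on the order pattern shows that a rule using only this pattern costs at least $C^*$ under every $P$. Choosing the cheapest action at each rank, as in Chow's rule [4], attains $C^*$. It remains to reduce an arbitrary $\rho$ to a rule of this kind.

We use Ramsey's theorem [13]: if the $(n+1)$-subsets of $\mathbb N$ receive finitely many colors, there is an infinite set whose $(n+1)$-subsets all have the same color.

Fix $\epsilon>0$ and an integer $Q>n$. For distinct integers $\mathbf i=(i_0,\dots,i_n)$, let $\bar\rho(\mathbf i)$ be the law of the output of $\rho$ when its input is uniform on $\prod_l[i_l,i_l+1)$. Partition the laws on $\{0,1,®\}$ into finitely many cells of total variation diameter at most $\epsilon$. Color each $(n+1)$-subset by the cells of $\bar\rho$ at its $(n+1)!$ orderings, listed by order pattern.

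Take a monochromatic set $I$ of size $Q$. For each order pattern $\tau$ there is then a law $\rho^\circ(\tau)$ within $\epsilon$ of $\bar\rho(\mathbf i)$ for every tuple $\mathbf i$ from $I$ with pattern $\tau$.

Let $P$ be uniform on $\bigcup_{i\in I}[i,i+1)$. With probability at least $1-(2n+1)^2/Q$, the $2n+1$ scores have distinct integer parts. On this event, the integer parts determine $\tau$ and $\hat Y'$. Given the integer parts, the output of $\rho$ has law $\bar\rho$. Therefore
$$C(\rho,P)\ge C(\rho^\circ,P)-\max\{c_{fn},c_{fp},c_r\}\Big(\epsilon+\frac{(2n+1)^2}{Q}\Big).$$
Since $C(\rho^\circ,P)\ge C^*$, letting $\epsilon\to0$ and $Q\to\infty$ finishes the proof. ∎

**Corollary 3.8 (Optimality).** *Suppose that, for every continuous $P$, both flip rates of $\rho$ are at most those of RejEx. Then*
$$\sup_P\mathbb P(\rho=®)\ge\frac m{n+1},$$
*which is exactly the expected rejection rate of RejEx.*

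*Proof.* Take $c_r=1$, $c_{fn}=1/b_{j_1}$ and $c_{fp}=1/(1-b_{j_2})$. Since $b_j$ increases, a cheapest action is $0$ for $j<j_1$, ® for $j_1\le j\le j_2$, and $1$ for $j>j_2$. These are the actions of RejEx, because $j_1\le r\le j_2$. So RejEx costs $C^*$ under every $P$. The hypothesis then gives
$$C(\rho,P)-C^*\le\mathbb P(\rho=®)-\frac m{n+1}.$$
Take the supremum over $P$ and apply Theorem 3.7. ∎

## 4 Related work

We know of no earlier sharpening of the guarantees in [11]. Three lines of work are closest to ours.

**1) Binomial tails and independent scores.** The inequality behind Theorem 3.1 is due to Zubkov and Serov [21], who build on Alfers and Dinges [1]. The Beta law in Proposition 3.3 goes back to Wilks [18] and is standard in conformal prediction [16]. Neither tool is new here.

**2) In-sample scores.** Bian and Barber [2] show that full conformal prediction and the jackknife+ have no assumption-free guarantee conditional on the training set. Positive results assume that the algorithm is stable [8, 15]. Ranks of nearest-neighbor distances were studied in [20, 14], where consistency is proved under regularity conditions on a density.

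The closest result to Theorem 3.4 that we know is Maurer's [9], which uses a variance bound of Chatterjee. For $k=1$ and a fixed radius, it estimates the probability that a test score exceeds the radius with error $1/n+\sqrt{3/(n\delta)}$, in any metric space. That error has the same order as $\mathcal R$. In contrast, (3) allows data-dependent thresholds and any $k$, has polylogarithmic dependence on $1/\delta$, and shrinks with the length of the interval. Recent preprints also study Good–Turing-type estimates for data-dependent events and under similarity [5, 19]. We have not compared our bounds with theirs in detail, and we claim no priority for the global bounds that (3) gives when $m$ has order $n$.

Our proof borrows two devices: adding several test points to control a conditional probability [3, 8], and the independence of sequential conformal ranks [17].

**3) Reducing rules to ranks.** Using Ramsey's theorem to make a procedure order-invariant is an established technique [10]. Gui, Barber and Ma [6] recently applied it to online conformal prediction. The idea that a test score's rank can be treated as all the available information goes back at least to Hill [7]. Theorem 3.7 applies these ideas to the trade-off between flips and rejections.

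## 5 Numerical Comparison

We evaluate the formulas for the default $T=32$ of [11], for which $z\approx7.62$. No detectors were run.

**Q1. How much smaller is the bound?** The table gives upper bounds on $\mathcal R$ under (H), for $n=20{,}000$, $\delta=0.1$, and the contamination of three datasets used in [11].

| $\gamma$ | Theorem 3.6 of [11] | Eq. (2) with Proposition 3.3 |
|---|---|---|
| 0.0021 (Fraud) | 7.2% | 1.0% |
| 0.0315 (Aloi) | 7.2% | 2.5% |
| 0.2146 (Donors) | 7.3% | 5.2% |

**Q2. How stable is an accepted prediction?** We have $b_j=\mathbb P(U\ge U')$ for independent $U\sim\mathrm{Beta}(j+1,n+1-j)$ and $U'\sim\mathrm{Beta}(r,a)$. Take $j=j_1-1$ and let $n\to\infty$ with $\gamma,T$ fixed. Both variables are asymptotically normal with variance $\sigma^2/n$. By Theorem 3.1, $\mathbb EU'-\mathbb EU=z\sigma/\sqrt n+O(1/n)$. Hence $b_{j_1-1}\to\Phi(-z/\sqrt2)\approx3.6\cdot10^{-8}$. The nominal tolerance $e^{-T}\approx1.3\cdot10^{-14}$ therefore understates the flip probability at the edge of the rejection region.

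## 6 Conclusion and Limitations

We characterized the rejection region of RejEx and determined its rejection rate, including the leading constant and the exponent of the fluctuations. The rate holds for nearest-neighbor scores computed on the training set in any dimension. For held-out scores, no equally stable rule improves on it in the worst case.

**Limitations.** Stability here concerns re-estimating the threshold. It does not measure agreement with the true labels, and we do not improve the label-based cost bound of [11]. Corollary 3.8 is a worst-case statement, so a rule designed for a restricted family of score distributions may do better. Theorem 3.4 covers only the $k$-th neighbor distance, and its constants are not optimized.

## References

[1] D. Alfers, H. Dinges. A normal approximation for Beta and Gamma tail probabilities. *Z. Wahrsch. verw. Geb.*, 1984.

[2] M. Bian, R. F. Barber. Training-conditional coverage for distribution-free predictive inference. arXiv:2205.03647.

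[3] M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.

[4] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[5] V. Feldman, S. Kale, V. Raman, K. Talwar, A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

[6] Y. Gui, R. F. Barber, C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

[7] B. M. Hill. Posterior distribution of percentiles: Bayes' theorem for sampling from a population. *J. Amer. Statist. Assoc.*, 1968.

[8] R. Liang, R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

[9] A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012.

[10] S. Moran, M. Snir, U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM*, 1985.

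[11] L. Perini, J. Davis. Unsupervised anomaly detection with rejection. *NeurIPS*, 2023. arXiv:2305.13189.

[12] L. Perini, V. Vercruyssen, J. Davis. Quantifying the confidence of anomaly detectors in their example-wise predictions. *ECML PKDD*, 2020.

[13] F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.*, 1930.

[14] J. Root, V. Saligrama, J. Qian. Learning minimum volume sets and anomaly detectors from KNN graphs. arXiv:1601.06105.

[15] L. Steinberger, H. Leeb. Conditional predictive inference for stable algorithms. arXiv:1809.01412.

[16] V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

[17] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[18] S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 1941.

[19] J. Yi. The price of similarity in Good-Turing estimation. arXiv:2611.38912.

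[20] M. Zhao, V. Saligrama. Anomaly detection with score functions based on nearest neighbor graphs. *NeurIPS*, 2009.

[21] A. M. Zubkov, A. A. Serov. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838.

# Supplement

## A Theoretical Results

### A.1 Proof of Theorem 3.1

Define
$$H(x,q)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q},\qquad w(x,q)=\operatorname{sgn}(x-q)\sqrt{2nH(x,q)}.$$
The theorem of [21] states that, for $1\le j\le n-2$ and $q\in(0,1)$,
$$\Phi\big(w(\tfrac jn,q)\big)\le\mathbb P(\mathrm{Bin}(n,q)\le j)\le\Phi\big(w(\tfrac{j+1}n,q)\big).$$
Taking $j=a-1$ and writing $\gamma'=\gamma-1/n$ gives
$$\Phi(w(\gamma',q))\le G(q)\le\Phi(w(\gamma,q)).\tag{4}$$

**(a) The equivalence.** The function $G$ decreases continuously and strictly from $1$ to $0$. Define $q_-<q_+$ in $(0,1)$ by $G(q_\pm)=\Phi(\mp z)$. An example is rejected if and only if $q_K\in[q_-,q_+]$. Since $\psi_n=1-q_K+(1-2q_K)/n$, the equivalence holds with
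$$t_1=1-q_++\frac{1-2q_+}{n},\qquad t_2=1-q_-+\frac{1-2q_-}{n}.$$

**(b) The endpoints.** For $x\in(0,\frac12]$, the function $w(x,\cdot)$ decreases from $+\infty$ to $-\infty$. Define $\Delta_\pm(x)>0$ by $w(x,x\pm\Delta_\pm(x))=\mp z$. By (4),
$$\gamma'\pm\Delta_\pm(\gamma')\le q_\pm\le\gamma\pm\Delta_\pm(\gamma).\tag{5}$$

Put $v=x(1-x)$ and $\eta=z/\sqrt n$. Because $\partial_qH(x,q)=\frac{q-x}{q(1-q)}$,
$$\frac{\eta^2}2=\int_0^{\Delta_\pm}\frac{u\,du}{(x\pm u)(1-x\mp u)}.$$
The denominator is within $\Delta_\pm$ of $v$, so $\eta^2(v-\Delta_\pm)\le\Delta_\pm^2\le\eta^2(v+\Delta_\pm)$. For the minus sign, the denominator is also at most $v$. Solving these inequalities gives
$$\eta\sqrt v-\tfrac12\eta^2\le\Delta_+\le\eta\sqrt v+\eta^2,\qquad \eta\sqrt v-\tfrac12\eta^2\le\Delta_-\le\eta\sqrt v.$$

We also have $\sigma-n^{-1/2}\le\sqrt{\gamma'(1-\gamma')}\le\sigma$. Substituting into (5),
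$$-\frac{z^2/2+z+1}{n}\le q_+-(\gamma+\eta\sigma)\le\frac{z^2}n,\qquad -\frac1n\le q_--(\gamma-\eta\sigma)\le\frac{z^2}{2n}.\tag{6}$$
The bounds on $t_1$ and $t_2$ follow because $|1-2q_\pm|\le1$.

**(c) The number of ranks.** The rejected ranks correspond to the integers $n+1-K$ in $[(n+2)q_-,(n+2)q_+]\subset(0,n+2)$. Therefore
$$n(q_+-q_-)-1\le m\le n(q_+-q_-)+3,$$
and (6) gives (2).

**(d) Rank $r$ is rejected.** Here $q_r=a/(n+2)<\gamma$ and $\gamma-q_r=2q_r/n$. Using $H(x,q)\le\frac{(x-q)^2}{q(1-q)}$ and $n\ge4$,
$$w(\gamma,q_r)^2\le\frac{8q_r}{n(1-q_r)}\le2,\qquad w(\gamma',\gamma)^2\le\frac{2}{a(1-\gamma)}\le2.$$
By (4), $\Phi(-\sqrt2)\le G(\gamma)\le G(q_r)\le\Phi(\sqrt2)$. Since $z>\sqrt2$, rank $r$ is rejected. ∎

### A.2 Proof of Theorem 3.4

Fix any interval $\{j_1,\dots,j_2\}$ of $m$ ranks, and call a test point *rejected* if its rank lies in it. By (N), in a finite i.i.d. sample the points are almost surely distinct, and different unordered pairs have different distances. Consequently, at most two points of a sample share a score, and a test score almost surely differs from all training scores.

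For a finite set $E$ with $|E|>k$, let
$$N_E(u)=|\{y\in E:s_E(y)<u\}|.$$
This count is nondecreasing in both $E$ and $u$. Almost surely, the rank of a test point $X$ is $N_D(s_D(X))$.

We need four lemmas.

**Lemma A.1 (Insertion).** *If $x\notin E$ and $s_E(x)\ge u$, then $N_{E\cup\{x\}}(u)\le N_E(u)+k-1$.*

*Proof.* A point is counted if and only if at least $k$ other points lie at distance less than $u$ from it. At most $k-1$ points of $E$ lie at distance less than $u$ from $x$. So $x$ is not counted and, by symmetry of $d$, only those points can change status. ∎

Let $X_1,\dots,X_p$ be independent test points, and put $E_0=D$ and $E_i=D\cup\{X_1,\dots,X_i\}$. Give every point an independent uniform tag. Sort $E_i$ by increasing $s_{E_i}$, breaking ties by the tags, and let $\pi_i$ be the number of points before $X_i$. Since at most two points share a score,
$$N_{E_i}(s_{E_i}(X_i))\le\pi_i\le N_{E_i}(s_{E_i}(X_i))+1.\tag{7}$$

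**Lemma A.2 (Sequential ranks; cf. [17]).** *The variables $\pi_1,\dots,\pi_p$ are independent, and $\pi_i$ is uniform on $\{0,\dots,n+i-1\}$.*

*Proof.* Condition on the unordered tagged set $E_i$ and on the tagged points $X_{i+1},\dots,X_p$. This determines $\pi_{i+1},\dots,\pi_p$. By exchangeability, $X_i$ is then a uniform element of $E_i$. ∎

Let $B(x)=\{y:d(x,y)\le s_D(x)\}$ and $\ell=2(k-1+\Lambda)$, so that $\kappa=\ell+3k+4$. Call $x$ *light* if $\mu(B(x))\le\ell/n$, and *heavy* otherwise.

**Lemma A.3 (Heavy points).** *A test point, or a given training point, is heavy with probability at most $e^{-\Lambda}=\delta/(4n)$.*

*Proof.* If $\ell\ge n$, no point is heavy. Otherwise $n>\ell>5$. Given $x$, the mass $\mu(B(x))$ is the $k$-th smallest of $n$ or $n-1$ independent uniform variables. So the probability is at most
$$\mathbb P\big(\mathrm{Bin}(n-1,\ell/n)\le k-1\big)\le e^{k-1}\,e^{-(1-1/e)(n-1)\ell/n}\le e^{k-1-\ell/2}=e^{-\Lambda},$$
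where the first step is Markov's inequality applied to $e^{-\mathrm{Bin}}$. ∎

**Lemma A.4 (Independent sets).** *Consider a graph on $v$ ordered vertices in which each vertex has at most $k$ earlier neighbors. It has at least $\binom{v-k(p-1)}{p}$ independent sets of size $p\ge1$, where the coefficient is $0$ if $v-k(p-1)<p$.*

*Proof.* We use induction on $v$. The claim is clear if $p=1$ or if the coefficient is $0$. Otherwise, at least $\binom{v-1-k(p-1)}{p}$ independent sets omit the last vertex. That vertex has at least $v-1-k$ non-neighbors, so at least $\binom{v-1-k(p-1)}{p-1}$ independent sets contain it. Pascal's identity finishes the proof. ∎

*Proof of Theorem 3.4.*

**(a) The mean.** Lemma A.1 and (7) give $K\le\pi_1\le K+k$, where $K$ is the rank of $X_1$. Thus
$$\{j_1+k\le\pi_1\le j_2\}\subseteq\{j_1\le K\le j_2\}\subseteq\{j_1\le\pi_1\le j_2+k\}.$$
Since $\pi_1$ is uniform on $\{0,\dots,n\}$, the bound on $\mathbb E[\mathcal R]$ follows.

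For parts (b) and (c), fix an integer $p\ge\Lambda$. Note that $p\ge2$.

**(b) The upper tail.** Write $u_i=s_D(X_i)$. Let $\Omega$ be the event that all of $X_1,\dots,X_p$ are rejected and that $d(X_i,X_j)>\min\{u_i,u_j\}$ for all $i\ne j$. Let $\Omega'=\Omega\cap\{u_1>\dots>u_p\}$. The $u_i$ are almost surely distinct, so by symmetry $\mathbb P(\Omega)=p!\,\mathbb P(\Omega')$.

On $\Omega'$, the points $X_1,\dots,X_{i-1}$ are farther than $u_i$ from $X_i$. Hence $s_{E_{i-1}}(X_i)=s_{E_i}(X_i)=u_i$. By (7) and Lemma A.1,
$$\pi_{i+1}\le N_{E_{i+1}}(u_{i+1})+1\le N_{E_i}(u_{i+1})+k\le N_{E_i}(u_i)+k\le\pi_i+k.$$
Also, $\pi_1\le j_2+k$ and $\pi_p\ge N_{E_p}(u_p)\ge N_D(u_p)\ge j_1$.

So $(\pi_i-ik)_{i\le p}$ is a nonincreasing sequence in $\{j_1-pk,\dots,j_2\}$, a set of $m+pk$ integers. There are $\binom{m+pk+p-1}{p}$ such sequences. By Lemma A.2, each has probability at most $n^{-p}$. Therefore
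$$\mathbb P(\Omega)\le\Big(\frac{m+(k+1)p}{n}\Big)^p.\tag{8}$$

Let $W$ be the set of light rejected points, which depends only on $D$. The event $\Omega$ occurs whenever each $X_i$ lies in $W\setminus\bigcup_{j<i}B(X_j)$. Drawing the points one at a time gives
$$\mathbb P(\Omega\mid D)\ge\big(\mu(W)-p\ell/n\big)_+^p.$$
By (8) and Markov's inequality, except with probability $e^{-\Lambda}\le\delta/4$,
$$n\mu(W)\le p\ell+e^{\Lambda/p}\big(m+(k+1)p\big).$$

By Lemma A.3 and Markov's inequality, the heavy points have mass at most $1/n$, except with probability $\delta/4$. Finally, $e^{\Lambda/p}\le1+2\Lambda/p\le3$. So with probability at least $1-\delta/2$,
$$n\mathcal R\le1+p\ell+m+\frac{2m\Lambda}p+3(k+1)p\le m+\frac{2m\Lambda}{p}+\kappa p.\tag{9}$$

**(c) The lower tail.** We show that, with probability at least $1-\delta/2$,
$$n\mathcal R\ge m-\frac{2m\Lambda}p-\kappa p.\tag{10}$$
Put $M=m-(k+1)p$. If $M<p$, the right side of (10) is negative. So assume $M\ge p$. Then $n+1\ge m\ge(k+2)p$, which implies $n-p\ge k$. Let $\theta=\Lambda/(p-1)$, and define the event
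$$A=\{\text{all training points are light and } n\mathcal R\le e^{-\theta}M-p\ell\}.$$

Sort $D$ by increasing score, and let $V$ be the $m-1$ points in positions $j_1+1,\dots,j_2$. If $y,y'\in V$, then every test point $x$ with $s_D(y)\le s_D(x)<s_D(y')$ is rejected.

Join distinct $y,y'\in V$ by an edge if $d(y,y')\le\max\{s_D(y),s_D(y')\}$. An earlier neighbor of $y$ lies within distance $s_D(y)$ of it, so $y$ has at most $k$ earlier neighbors. By Lemma A.4, $V$ has at least $M^p/p!$ independent subsets of size $p$.

Choose $p$ distinct indices uniformly at random, independently of $D$. Let $J\subset D$ be the corresponding points, and put $D'=D\setminus J$. Let $A'$ be the event that $A$ holds and $J$ is an independent subset of $V$. Since $\binom np\le n^p/p!$,
$$\mathbb P(A')\ge\mathbb P(A)\,(M/n)^p.\tag{11}$$

On $A'$, no point of $J$ is among the $k$ nearest neighbors of another, so $s_{D'}(y)=s_D(y)$ for all $y\in J$. Let $u_-$ and $u_+$ be the smallest and the largest of these scores.

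Consider a point $x\notin D$ with $u_-\le s_{D'}(x)<u_+$ that lies outside $\bigcup_{y\in J}B(y)$. Every point of $J$ is farther than $u_-$ from $x$, so $u_-\le s_D(x)\le s_{D'}(x)<u_+$. Hence $x$ is rejected. As the points of $J$ are light, on $A'$ we have
$$\mu\{x:u_-\le s_{D'}(x)<u_+\}\le\mathcal R+p\ell/n\le e^{-\theta}M/n.\tag{12}$$

Let $\Gamma$ be the distribution function of $s_{D'}(X)$ given $D'$. It is almost surely continuous, because $s_{D'}(X)$ is one of the values $d(y,X)$ with $y\in D'$. Given the indices and $D'$, the points of $J$ are i.i.d. from $\mu$. So the $p$ values $\Gamma(s_{D'}(y))$, $y\in J$, are independent and uniform.

On $A'$, inequality (12) says that the range of these values is at most $e^{-\theta}M/n$. The range of $p$ independent uniforms is at most $\xi$ with probability at most $p\xi^{p-1}$, by a union bound over which one is smallest. Together with (11), this gives
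$$\mathbb P(A)\le p\Big(\frac{e^{-\theta}M}{n}\Big)^{p-1}\Big(\frac nM\Big)^p=\frac{pn}{M}\,e^{-\Lambda}\le\frac\delta4.$$

By Lemma A.3, all training points are light except with probability $\delta/4$. Hence, with probability at least $1-\delta/2$,
$$n\mathcal R>e^{-\theta}M-p\ell\ge m-\theta m-(k+1+\ell)p.$$
Since $\theta\le2\Lambda/p$ and $k+1+\ell\le\kappa$, this proves (10).

**(d) The choice of $p$.** Take $p=\big\lceil\max\{\Lambda,\sqrt{2m\Lambda/\kappa}\}\big\rceil$. Then
$$\frac{2m\Lambda}p+\kappa p\le\sqrt{8m\kappa\Lambda}+\kappa(\Lambda+1),$$
and (9) and (10) give (3). ∎
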